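\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\begin{document}
\title{Switched control of a quantized integrator:
exact conditions for global attractiveness}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the switched PI controller of Papadopoulos, Terraneo, Leva and Prandini for a discrete-time integrator with rounded input and output. For a constant disturbance, they proved that a set of unit amplitude is invariant from a small region of initial states, and found numerically that it attracts all trajectories for suitable gains. We prove that in their model, if the disturbance has rounding error $\Delta\neq0$, the set is globally attractive if and only if the gain $\alpha$ satisfies
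\[
1+\frac{1}{2(\lceil 1/|\Delta|\rceil-1)}\le\alpha<\frac32 .
\]
This is a special case of a necessary and sufficient condition for disturbances that vary arbitrarily in a closed subinterval of $[-1/2,1/2]$. The condition comes with a bound on the transient that is sharp up to an absolute constant. We also list all steady-state behaviors for $1<\alpha<3/2$ and constant disturbances. These results persist when any integer is added to the disturbance, provided that $\alpha$ is not of the form $1+1/(2j)$ with $j$ a positive integer. Finally, for $5/4<\alpha<3/2$ and time-varying disturbances within $\delta<1/2$ of an integer, no deterministic causal controller has a smaller worst-case asymptotic peak error. The same holds for the RMS quantized error when the disturbance stays strictly on one side of that integer.
\end{abstract}

\section{Introduction}
\label{sec:intro}

The subject of this paper is the global behavior of a feedback loop in which both the actuator and the sensor round their signals to integers. The plant is an integrator with a unit delay and an unknown load disturbance. This model describes, for instance, the offset of a clock in a wireless sensor network, where one quantization step is one tick of a slow crystal~\cite{qacs}.

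With a standard proportional-integral (PI) controller, the quantized error of such a loop can keep oscillating between $-1$ and $1$. Papadopoulos, Terraneo, Leva and Prandini~\cite{source}, building on~\cite{iccps}, studied a switched PI controller that rounds its own state whenever the measured error is zero. Their main result~\cite[Theorem~III.1]{source} assumes a constant disturbance and a gain $1<\alpha<3/2$. It says that if the state ever visits a certain small rectangle, then from that time on the quantized error takes at most two adjacent values.

Whether the rectangle is reached was left to computation. On the basis of a grid of parameters and initial states, \cite[Statement~1]{source} asserts that it always is when $5/4<\alpha<3/2$ and the rounding error of the disturbance is less than $1/2$ in magnitude. The authors point out that this statement is unproved, and we know of no later proof.

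Here we replace the local theorem by a global one. More precisely, we obtain the following results.
\begin{enumerate}
\item We find exactly which gains bring every trajectory to the desired regime, when the fractional component of the disturbance is constant and nonzero, or varies arbitrarily in a given closed subinterval of $[-1/2,1/2]$ (Theorem~\ref{th:global}). The worst-case duration of the transient is determined up to an absolute constant. The statement in~\cite{source} follows, apart from one degenerate case in which it is false (Remark~\ref{rem:zero}).
\item For $1<\alpha<3/2$ and a constant noninteger disturbance, we show that there are at most three steady-state regimes, and we determine when each occurs (Theorem~\ref{th:class}).
\item For $5/4<\alpha<3/2$, we show that the switched PI controller is worst-case optimal among all deterministic causal controllers against time-varying disturbances within $\delta<1/2$ of an integer. This holds for the asymptotic peak error and, for one-sided disturbances, for the RMS quantized error (Theorem~\ref{th:opt}).
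\end{enumerate}
The first two results cover the normalized model of~\cite{source} with no excluded gain. When the disturbance has a nonzero integer component, we exclude the gains $1+1/(2j)$, $j=1,2,\dots$, at which the rounding of ties matters.

Much of the literature on quantized control concerns stabilization. A fixed finite resolution generally permits only convergence to a neighborhood of the origin~\cite{delchamps}, whereas adjustable or logarithmic quantizers allow asymptotic stability~\cite{BL,EM}. Stabilization with assigned input and output quantizers is treated in~\cite{PB}. Nearer to our method are the exact studies of quantized loops by nonlinear dynamics, such as~\cite{TFR} for digital phase-locked loops, from which field we borrow the word ``lock''. The integer sequence that drives our analysis is, up to ties, the output of a first-order sigma-delta modulator~\cite{gray}. For a constant input it is a mechanical (Sturmian or periodic) sequence, and the balance property that we use is classical~\cite{MH}. The closest work remains~\cite{source}. The controller and the invariant set are taken from there, as is the link between periodicity and rational disturbances inside that set. The other two steady-state regimes were also first seen there, in simulation. Our additional ingredient is an exact reduction of the closed loop to a scalar recursion with resets, valid on the whole state space.

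Section~\ref{sec:scheme} recalls the control scheme and derives the scalar recursion. Section~\ref{sec:inv} extends the invariance result, and Section~\ref{sec:global} proves the main theorem. Limit cycles are classified in Section~\ref{sec:cycles}, and optimality is established in Section~\ref{sec:opt}. Section~\ref{sec:concl} closes the paper.

\section{The switched control scheme and its scalar form}
\label{sec:scheme}

\subsection{Notation}

A \emph{half-integer} is an element of $\mathbb Z+\frac12$. We write $\ln^+z=\ln\max\{1,z\}$.

\begin{definition}[Rounding operator]
For $z\in\mathbb R$, $\rho(z)$ is the integer nearest to $z$, with half-integers rounded away from zero.
\end{definition}

This is the quantizer of~\cite{source}. It is odd, and $\rho(z)=0$ if and only if $|z|<1/2$.

\subsection{The switched scheme}

The plant is
\begin{equation}
e(k+1)=e(k)+\rho(u(k))+d(k).
\label{eq:plant}
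\end{equation}
With $q_k=\rho(e(k))$, the controller of~\cite{source} is
\begin{equation}
u(k+1)=
\begin{cases}
\rho(u(k))+q_k, & q_{k+1}=0,\\
u(k)+q_k-\alpha q_{k+1}, & q_{k+1}\ne0 .
\end{cases}
\label{eq:ctrl}
\end{equation}
The initial state $(e(0),u(0))\in\mathbb R^2$ is arbitrary. A step with $q_{k+1}=0$ is called a \emph{reset}. We write
\[
d(k)=m+\Delta(k),
\]
where the integer $m$ is fixed and unknown to the controller, and set
\[
v_k=\rho(u(k))+m,\qquad r_k=e(k)-q_k\in[-\tfrac12,\tfrac12].
\]
For a constant $\Delta$ of sign $\sigma=\pm1$, the invariant set of~\cite{source} for the pair $(q_k,v_k)$ is
\[
\mathcal S_\sigma=\{(0,0),(\sigma,-\sigma)\}.
\]
We call it \emph{globally attractive} if, on every trajectory, $(q_k,v_k)\in\mathcal S_\sigma$ for all large $k$. The next notion also makes sense when $\Delta(k)$ changes sign.

\begin{definition}[Lock]
A trajectory is \emph{locked from time $K$} if $v_k=-q_k$ for all $k\ge K$. It \emph{locks} if such a $K$ exists, and the least such $K$ is its \emph{lock time}.
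\end{definition}

On a trajectory locked from time $K$,
\begin{equation}
e(k+1)=r_k+\Delta(k),\qquad k\ge K.
\label{eq:locked}
\end{equation}
If $0<\sigma\Delta(k)<1$, this gives $q_{k+1}\in\{0,\sigma\}$. For such disturbances, locking is therefore the same as eventually staying in $\mathcal S_\sigma$.

The results of~\cite{source} are stated for a normalized model, which is \eqref{eq:plant}--\eqref{eq:ctrl} with $m=0$. Shifting $u$ by $m$ reduces the general case to that one except at ties, where $\rho$ need not commute with integer shifts. We keep $m$ arbitrary, and in Sections~\ref{sec:global} and~\ref{sec:cycles} we make the following assumption.

\begin{assumption}
\label{ass}
Either $m=0$, or $\alpha\ne1+\frac1{2j}$ for every positive integer $j$.
\end{assumption}

It holds for all gains in the normalized model, and for all $m$ when $5/4<\alpha<3/2$.

\subsection{Reduction to a scalar recursion}

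Let $\beta=\alpha-1$ and define
\begin{align*}
x_k&=-u(k)-m-q_k, & p_k&=-v_k-q_k,\\
s_k&=\Delta(k)+r_k-r_{k+1}.
\end{align*}
Locking means that the integer $p_k$ is eventually zero. We call $s_k$ the \emph{carry} at time $k$.

\begin{lemma}
\label{lem:scalar}
The carries are integers, $q_{k+1}=s_k-p_k$, and
\begin{equation}
x_{k+1}=
\begin{cases}
p_k, & s_k=p_k,\\
x_k+\beta(s_k-p_k), & s_k\ne p_k .
\end{cases}
\label{eq:scalar}
\end{equation}
Moreover, $|p_k-x_k|\le1/2$, and $p_k$ is a function of $(x_k,q_k)$ that is nondecreasing in $q_k$. If $m=0$ and $x_k=1/2$, then
\begin{equation}
p_k=0\ \text{ for } q_k<0,\qquad p_k=1\ \text{ for } q_k\ge0 .
\label{eq:tie}
\end{equation}
\end{lemma}

\begin{proof}
Equation~\eqref{eq:plant} reads $e(k+1)=r_k+\Delta(k)-p_k$. Subtracting $r_{k+1}$ gives $q_{k+1}=s_k-p_k$. The two lines of~\eqref{eq:ctrl} read $u(k+1)=-p_k-m$ and $u(k+1)=-x_k-m-\alpha q_{k+1}$, which gives~\eqref{eq:scalar}. Since $\rho$ is odd,
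\[
p_k=\rho(x_k+q_k+m)-q_k-m .
\]
So $p_k$ is an integer nearest to $x_k$, and a tie is resolved upwards exactly when $x_k+q_k+m>0$. The remaining claims follow.
\end{proof}

Changing the signs of $e$, $u$, $m$ and $\Delta$ maps trajectories to trajectories, and changes the signs of $q,v,r,x,p,s$. This is the symmetry invoked below.

The carries satisfy
\begin{equation}
\sum_{k=i}^{j-1}s_k=\sum_{k=i}^{j-1}\Delta(k)+r_i-r_j,
\qquad |r_i-r_j|\le1 .
\label{eq:sum}
\end{equation}
We will use three immediate consequences.
\begin{itemize}
\item If $|\Delta(k)|<1$, then $s_k\in\{-1,0,1\}$. If $0<\Delta(k)<1$, then $s_k\in\{0,1\}$.
\item If $|\Delta(k)|<1/2$ for all $k$, then two adjacent nonzero carries have opposite signs.
\item If $\Delta$ is constant, then the time average of the carries is $\Delta$.
\end{itemize}

\begin{lemma}
\label{lem:block}
Let $|\Delta(k)|\le\delta$ for all $k$, let $M$ be a positive integer with $M\delta<1$, and let $\tau=\pm1$. Suppose that a block of $L$ consecutive carries contains only $\tau$ and $0$, begins and ends with $\tau$, and has successive occurrences of $\tau$ at most $M$ steps apart. Then $L\le1/(1-M\delta)$.
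\end{lemma}

\begin{proof}
If $\tau$ occurs $n+1$ times, then $n+1\le\delta L+1$ by~\eqref{eq:sum}. Hence $L-1\le Mn\le M\delta L$.
\end{proof}

\section{Invariant set analysis}
\label{sec:inv}

We first show that invariance does not need a constant disturbance. For small gains it does not even need $m$ to be the integer nearest to $d$.

\begin{theorem}
\label{th:inv}
Let $\sigma=\pm1$, and let $n$ be a positive integer with $0<n\beta<1/2$. Suppose that at some time $k$
\begin{equation}
|e(k)|<\tfrac12,\qquad -\tfrac12<\sigma x_k<\tfrac12-n\beta,
\label{eq:region}
\end{equation}
and that $0<\sigma\Delta(j)\le n/(n+1)$ for all $j\ge k$. Then $(q_j,v_j)\in\mathcal S_\sigma$ for all $j\ge k$.
\end{theorem}

\begin{proof}
By symmetry let $\sigma=1$, so that the carries from time $k$ on are $0$ or $1$. Since $|r_k|<1/2$, \eqref{eq:sum} gives $s_k+\dots+s_{k+n}<n+1$. The first zero carry thus occurs at a time $k+h$ with $0\le h\le n$.

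By induction from~\eqref{eq:scalar}, for $0\le i\le h$ we have $x_{k+i}=x_k+i\beta\in(-\frac12,\frac12)$, so $p_{k+i}=0$ and $q_{k+i+1}=s_{k+i}\in\{0,1\}$. The step at time $k+h$ is a reset, and gives $q_{k+h+1}=x_{k+h+1}=0$. Hence \eqref{eq:region} holds again at time $k+h+1$, and the argument repeats.
\end{proof}

In our variables, the rectangle of~\cite[Theorem~III.1]{source} for $\Delta\ne0$ is $|e(k)|<1/2$, $-\beta\le\sigma x_k<1/2-\beta$. It is contained in~\eqref{eq:region} with $n=1$.

For $0<\beta<1/2$, define
\begin{equation}
N=\left\lceil\frac1{2\beta}\right\rceil\ge2,
\quad\text{so that}\quad (N-1)\beta<\tfrac12\le N\beta .
\label{eq:N}
\end{equation}
Taking $n=N-1$ shows that the controller can persist in compensating the wrong integer.

\begin{corollary}
\label{cor:wrong}
Let $1<\alpha<3/2$ and $\Delta(k)\equiv\delta$, with $1/N\le\delta<1$. If $q_k=0$ and $x_k=1$, then $(q_j,v_j)\in\{(0,-1),(-1,0)\}$ for all $j\ge k$. In particular, the trajectory does not lock.
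\end{corollary}

\begin{proof}
Write $d=(m+1)+(\delta-1)$. Replacing $m$ by $m+1$ replaces $x$ by $x-1$ and $v$ by $v+1$. Since $0<1-\delta\le(N-1)/N$, Theorem~\ref{th:inv} applies with $\sigma=-1$ and $n=N-1$.
\end{proof}

\section{Reachability and global attractiveness}
\label{sec:global}

We now come to the main result. Let $I=[a,b]\subseteq[-\frac12,\frac12]$, with $\delta=\max\{|a|,|b|\}>0$. The case $a=b$ corresponds to a constant disturbance. Define
\[
\alpha_*(I)=
\begin{cases}
1+\dfrac1{2(\lceil1/\delta\rceil-1)}, & ab\ge0,\\[2mm]
5/4, & ab<0 .
\end{cases}
\]

\begin{theorem}
\label{th:global}
Let $\alpha\in\mathbb R$ and $m\in\mathbb Z$ satisfy Assumption~\ref{ass}. All trajectories of \eqref{eq:plant}--\eqref{eq:ctrl} lock, for all sequences $\Delta(k)\in I$, if and only if
\begin{equation}
\delta<\tfrac12\quad\text{and}\quad\alpha_*(I)\le\alpha<\tfrac32 .
\label{eq:cond}
\end{equation}
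In that case the lock time $K$ satisfies
\begin{equation}
K\le\frac{\ln^+|x_0|}{\lambda}+6N+3G+6,
\label{eq:time}
\end{equation}
where $\lambda=-\ln(2-\alpha)$ and $G=1/(1-N\delta)$. For all $k>K$ we have $|e(k)|\le\frac12+\delta$ and, if $\sigma\Delta(j)>0$ for all $j$, also $(q_k,v_k)\in\mathcal S_\sigma$.
\end{theorem}

\begin{proof}
The last sentence follows from~\eqref{eq:locked}. For $0<\beta<1/2$, the inequality $N\delta<1$ is equivalent to $N\le\lceil1/\delta\rceil-1$, hence to $1/(2\beta)\le\lceil1/\delta\rceil-1$. Also, $N=2$ is equivalent to $\beta\ge1/4$. So \eqref{eq:cond} can be rewritten as
\begin{equation}
0<\beta<\tfrac12,\quad N\delta<1,\quad (ab\ge0\ \text{ or }\ N=2).
\label{eq:cond2}
\end{equation}
In Steps 1--3 we assume~\eqref{eq:cond2} and prove~\eqref{eq:time}. The carries then lie in $\{-1,0,1\}$, and adjacent nonzero carries have opposite signs. Step 4 proves necessity.

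\smallskip
\emph{Step 1: $|p_k|\le1$ for all $k\ge k_1$, for some $k_1\le\lambda^{-1}\ln^+|x_0|+2N+2$.}
This step uses only $0<\beta<1/2$ and $|s_k|\le1$.

The condition $|p_k|\le1$ is preserved. Indeed, a reset gives $x_{k+1}=p_k$. In the absence of a reset, $p_k=0$ gives $|x_{k+1}|<1$, and $p_k=1$ gives
\[
x_{k+1}\in[\tfrac12-2\beta,\tfrac32-\beta]\subset(-\tfrac12,\tfrac32).
\]
The case $p_k=-1$ is symmetric.

If $p_k\ge2$, there is no reset, and
\[
x_{k+1}\ge p_k-\tfrac12-\beta(p_k+1)>0,
\]
so $p_{k+1}\ge0$. Furthermore, $y_k=x_k-\frac32$ satisfies $0\le y_k\le p_k-1$, whence
\[
y_{k+1}\le y_k-\beta\max\{1,y_k\}.
\]
Let $n_1=\lceil\lambda^{-1}\ln^+|x_0|\rceil$, and suppose that $p_k\ge2$ for all $k\le n_1+2N+1$. Then $y_{n_1}\le(1-\beta)^{n_1}y_0\le1$, and so $y_{n_1+2N+1}\le1-(2N+1)\beta<0$, a contradiction. The case $p_0\le-2$ is symmetric.

\smallskip
\emph{Step 2: $|x_{k_2}|<1/2$ for some $k_2\le k_1+4N+2G+1$.}
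By symmetry we may assume $x_{k_1}\ge1/2$. By~\eqref{eq:scalar}, $x_k\ge1/2$ and $|p_k|\le1$ imply $x_{k+1}>-1/2$. It is therefore enough to show that if $x_k\ge1/2$ for $k_1\le k\le\ell$, then $\ell-k_1\le4N+2G$.

For $k_1\le k<\ell$, both $x_k$ and $x_{k+1}$ are at least $1/2$. The step at time $k$ is then of one of three types:
\begin{itemize}
\item[(D)] $s_k\le0$, $p_k=1$, and $x_{k+1}=x_k-\beta(1-s_k)$;
\item[(R)] $s_k=1$, $p_k=1$, $q_{k+1}=0$, and $x_{k+1}=1$;
\item[(T)] $s_k=1$, $p_k=0$, $x_k=\frac12$, and $x_{k+1}=\frac12+\beta$.
\end{itemize}
Call the times of type (R) or (T) \emph{marks}. Since $x_{k_1}\le3/2$, the initial run of steps (D) has length at most $1/\beta\le2N$. After a mark we have $x\le1$, so every later run of steps (D) has length at most $N$.

Consider two successive marks $i<j$, and give the gap between them the weight
\[
w=\sum_{i<k<j}(1-s_k)\ge j-i-1 .
\]
Marks cannot be adjacent. Hence $w\ge1$ and
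\[
q_j=s_{j-1}-1<0,\qquad x_j=x_{i+1}-\beta w\ge\tfrac12 .
\]
If $i$ is of type (T), this forces $w=1$ and $x_j=1/2$. If $i$ is of type (R), it forces $\beta w\le1/2$, so $w\le N$.

At most one gap has weight $N$. Indeed, for such a gap $N\beta=1/2$ and $x_j=1/2$. Assumption~\ref{ass} then gives $m=0$, and \eqref{eq:tie} shows that $j$ is of type (T). At the next mark we again have $x=1/2$ and $q<0$, so that mark is of type (T) too. By induction, all later gaps have weight $1$.

In every other gap $w\le N-1$, so $j-i\le N$. We claim that all carries inside such a gap are zero. This is clear if $w=1$. If $w\ge2$, then $N\ge3$, so $ab\ge0$ by~\eqref{eq:cond2}. Also $i$ is of type (R), so $|r_{i+1}|<1/2$ and
\[
\Delta(i)=1+r_{i+1}-r_i>0 .
\]
Thus $I\subseteq[0,\frac12]$, and \eqref{eq:sum} gives
\[
\sum_{i<k<j}s_k\ge r_{i+1}-r_j>-1 .
\]
The terms are nonpositive integers, which proves the claim.

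Cutting at the gap of weight $N$, if there is one, we cover all marks by at most two blocks to which Lemma~\ref{lem:block} applies with $M=N$. Each block has length at most $G$. What remains is the initial run of steps (D), the gap at the cut, and the final run. Therefore $\ell-k_1\le2G+2N+N+N$.

\smallskip
\emph{Step 3: if $|x_k|<1/2$, the lock time is at most $k+G+3$.}
We first show that
\begin{equation}
p_j=p_{j+1}=p_{j+2}=0\ \Longrightarrow\ p_{j+3}=0 .
\label{eq:three}
\end{equation}
If one of $s_j,s_{j+1},s_{j+2}$ is zero, the last such carry resets $x$ to $0$. It is followed by at most two nonzero carries, with opposite signs if there are two. So $|x_{j+3}|\le\beta$ and $p_{j+3}=0$. Otherwise $s_j=-s_{j+1}=s_{j+2}$. Then $(x_{j+3},q_{j+3})=(x_{j+1},q_{j+1})$, and $p_{j+3}=p_{j+1}$ by Lemma~\ref{lem:scalar}. This proves~\eqref{eq:three}. Three consecutive zeros of $p$ thus imply lock.

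Now let $|x_k|<1/2$, so that $p_k=0$. By symmetry assume $s_k\in\{0,1\}$. Then $p_{k+1}\in\{0,1\}$, and $p_{k+1}=1$ requires $s_k=1$, hence $s_{k+1}\le0$. There are three cases.

\emph{Case 1): $p_{k+1}=0$.} If $s_k=0$, then $x_{k+1}=0$ and $|x_{k+2}|\le\beta$. If $s_k=1$, then $s_{k+1}\le0$ and $x_{k+2}\in\{0,x_k\}$. Either way $p_{k+2}=0$, and the trajectory is locked from time $k$.

\emph{Case 2): $p_{k+1}=1$ and $s_{k+1}=-1$.} Here $x_k+\beta\ge1/2$, so $x_{k+2}=x_k-\beta\in(-\frac12,\frac12)$. Since $s_{k+2}\in\{0,1\}$, we get $x_{k+3}\in\{0,x_k\}$. Thus Case 1 applies at time $k+2$.

\emph{Case 3): $p_{k+1}=1$ and $s_{k+1}=0$.} Here $x_{k+2}=x_k\ge\frac12-\beta>0$, and we start again at time $k+2$.

Case 3 requires $x_k>0$, and its mirror image requires $x_k<0$. So $n$ consecutive occurrences produce the carries $1,0,1,0,\dots$, or their negatives. Lemma~\ref{lem:block} with $M=2$ gives $2n-1\le1/(1-2\delta)\le G$. After the last occurrence Case 1 or Case 2 applies, so the lock time is at most $k+2n+2\le k+G+3$.

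Adding the bounds of Steps 1--3 gives~\eqref{eq:time}.

\smallskip
\emph{Step 4: necessity of~\eqref{eq:cond2}.}
By symmetry assume $\delta\in I$, and first take $\Delta(k)\equiv\delta$. The carries are $0$ or $1$, and each value occurs infinitely often.

If $\beta\le0$, take $x_0=2$. Whenever $x_k\ge2$ we have $s_k-p_k<0$, so $x_{k+1}\ge x_k$. This trajectory does not lock.

If $\beta\ge1/2$, suppose that some trajectory locks. After the lock time, a carry $0$ followed by a carry $1$ leads to $x=\beta$ and $q=1$. This gives $p\ge1$: directly if $\beta>1/2$, and by Assumption~\ref{ass} and~\eqref{eq:tie} if $\beta=1/2$. So no trajectory locks.

If $0<\beta<1/2$ and $N\delta\ge1$, Corollary~\ref{cor:wrong} gives a trajectory that does not lock.

It remains to treat $a<0<b$ and $0<\beta<1/4$. Take $0<\varepsilon<\min\{-a,b\}$ and
\[
\Delta(k)=(-1)^{k+1}\varepsilon,\qquad e(0)=\frac{\varepsilon-1}2,\qquad x_0=1 .
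\]
Then $e(1)=-(3+\varepsilon)/2$, $q_1=-2$, and $x_1=1-2\beta>1/2$, so $p_1=1$. The next step gives $e(2)=e(0)$ and $x_2=1$. The trajectory is periodic with $p_k\equiv1$.
\end{proof}

\begin{corollary}
\label{cor:const}
Under Assumption~\ref{ass}, let $\Delta$ be constant, with sign $\sigma$ and $0<|\Delta|\le1/2$. Then $\mathcal S_\sigma$ is globally attractive if and only if
\[
1+\frac1{2(\lceil1/|\Delta|\rceil-1)}\le\alpha<\frac32 .
\]
\end{corollary}

\begin{proof}
Take $I=\{\Delta\}$ in Theorem~\ref{th:global}, and note that the displayed range is empty for $|\Delta|=1/2$.
\end{proof}

The lower bound is a staircase. It equals $5/4$ for $\frac13\le|\Delta|<\frac12$, $7/6$ for $\frac14\le|\Delta|<\frac13$, $9/8$ for $\frac15\le|\Delta|<\frac14$, and so on. In the normalized model, the gains that work for all $0<|\Delta|<1/2$ are exactly $5/4\le\alpha<3/2$. Step 4 shows a second role of the value $5/4$: for $1<\alpha<5/4$, an arbitrarily small ripple of zero mean can keep the quantized error alternating between $0$ and $-2$.

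\begin{remark}
\label{rem:zero}
Let $\Delta\equiv0$ and $1<\alpha<3/2$, under Assumption~\ref{ass}. Theorem~\ref{th:global} with $I=[0,\delta]$ and $\delta$ small shows that every trajectory locks, after which $e(k+1)=r_k$. If $e(0)$ is not a half-integer, then $(q_k,v_k)=(0,0)$ eventually. If $e(0)$ is a half-integer, then so is every $e(k)$, whatever the controller, and $q_k$ is never zero. The locked trajectory alternates between $(1,-1)$ and $(-1,1)$. Thus \cite[Statement~1]{source} fails for these initial states when $\Delta=0$, and holds in all other cases.
\end{remark}

None of the three variable terms in~\eqref{eq:time} can be dropped.

\begin{proposition}
\label{prop:lower}
Assume~\eqref{eq:cond} and let $R\ge1$. For a constant disturbance with $|\Delta|=\delta$, some trajectory with $|x_0|\le R$ has lock time at least
\[
\max\{\lambda^{-1}\ln(R/3),\ N,\ G-1\}.
\]
\end{proposition}

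\begin{proof}
By symmetry let $\Delta=\delta$. Take first $x_0=R$. While $p_k\ge2$, we have $p_k-s_k\le x_k+\frac32$, so
\[
x_{k+1}+\tfrac32\ge(1-\beta)(x_k+\tfrac32).
\]
At the first time $k$ with $p_k\le1$ we have $x_k\le3/2$, and therefore $(1-\beta)^kR\le3$. This gives the first term.

Next let $\gamma=1-N\delta$, and suppose that $x_k=1$ and $e(k)=\theta-\frac12$ with $0<\theta\le\delta$. Since $\theta+(N-1)\delta<1$, the next $N-1$ carries are zero. By~\eqref{eq:N}, $p=1$ at times $k,\dots,k+N-1$. If $\theta>\gamma$, then $s_{k+N-1}=1$, and the same situation holds at time $k+N$ with $\theta-\gamma$ in place of $\theta$. Starting at time $0$ with $\theta=\delta$, the lock time is at least $N\lceil\delta/\gamma\rceil\ge\max\{N,G-1\}$.
\end{proof}

Since $1/\lambda\le1/\beta\le2N$, the bound~\eqref{eq:time} matches the worst case over $|x_0|\le R$ up to an absolute constant. As an example, for $\alpha=11/8$ and any sequence with $|\Delta(k)|\le0.4$, it reads $K\le\ln^+|x_0|/\ln(8/5)+33$.

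\section{Limit cycle analysis}
\label{sec:cycles}

We now describe every trajectory under a constant disturbance, whether or not $\mathcal S_\sigma$ is globally attractive. The case $\Delta=0$ was settled in Remark~\ref{rem:zero}. Define
\begin{gather*}
\mathcal S'_\sigma=\{(0,-\sigma),(-\sigma,0)\},\quad
\mathcal S''_\sigma=\{(\sigma,-2\sigma),(-\sigma,\sigma)\},\\
\mathrm{RMS}=\limsup_{H\to\infty}\Big(\frac1H\sum_{k=1}^Hq_k^2\Big)^{1/2}.
\end{gather*}

\begin{theorem}
\label{th:class}
Under Assumption~\ref{ass}, let $1<\alpha<3/2$ and $\Delta(k)\equiv\sigma\delta$, with $0<\delta\le1/2$. On every trajectory, $(q_k,v_k)$ eventually stays in one of the following sets.
\begin{center}
\begin{tabular}{ccc}
\hline
set & occurs for some initial state & $\mathrm{RMS}$\\
\hline
$\mathcal S_\sigma$ & always & $\sqrt\delta$\\
$\mathcal S'_\sigma$ & if and only if $\delta\ge1/N$ & $\sqrt{1-\delta}$\\
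$\mathcal S''_\sigma$ & if and only if $\delta=1/2$ & $1$\\
\hline
\end{tabular}
\end{center}
The state $(e,u)$ is eventually periodic if and only if $\delta$ is rational. Its least period is then the denominator of $\delta$ in lowest terms.
\end{theorem}

\begin{proof}
Let $\sigma=1$, so that the carries are $0$ or $1$. If $\delta<1/N$, every trajectory ends in $\mathcal S_1$ by Theorem~\ref{th:global}.

Let $\delta\ge1/N$. By Step 1 of that proof, $|p_k|\le1$ eventually. While $p_k=-1$, $x_k$ increases by $\beta$ or $2\beta$ at each step. By~\eqref{eq:scalar}, the condition $p_k\in\{0,1\}$ is preserved. So it holds from some time on, and we consider only such times.

If a reset occurs, it gives $q=0$ and $x\in\{0,1\}$. The trajectory then stays in $\mathcal S_1$ by Theorem~\ref{th:inv} with $n=1$, or in $\mathcal S'_1$ by Corollary~\ref{cor:wrong}. If no reset occurs, then
\begin{equation}
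\begin{gathered}
p_k=1-s_k,\qquad q_{k+1}=2s_k-1,\\
x_{k+1}=x_k+\beta(2s_k-1).
\end{gathered}
\label{eq:noreset}
\end{equation}
Since $x_k$ is bounded, the carries have average $1/2$, so $\delta=1/2$.

We claim that in this last case the carries eventually alternate. Call $k$ a repetition if $s_{k-1}=s_k$. If there were infinitely many repetitions, then both $11$ and $00$ would occur infinitely often, since otherwise $x_k$ would be unbounded. Take a repetition $i$ of ones such that the next repetition $j$ is of zeros. The carries $s_i,\dots,s_{j-1}$ alternate, begin with $1$ and end with $0$, so $x_i=x_j$. But \eqref{eq:noreset} gives $(q_i,p_i)=(1,0)$ and $(q_j,p_j)=(-1,1)$. This contradicts the monotonicity in Lemma~\ref{lem:scalar}, and the claim follows. By~\eqref{eq:noreset}, $(q_k,p_k)$ then alternates between $(1,1)$ and $(-1,0)$, which means $(q_k,v_k)\in\mathcal S''_1$.

Theorem~\ref{th:inv} and Corollary~\ref{cor:wrong} show that $\mathcal S_1$ and $\mathcal S'_1$ occur as stated. For $\delta=1/2$, the initial state $e(0)=1/4$, $x_0=(1-\beta)/2$ leads to $(e,x)$ alternating between $(\frac34,\frac{1+\beta}2)$ and $(-\frac34,\frac{1-\beta}2)$, so $\mathcal S''_1$ occurs.

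In the three sets, $q_{k+1}^2$ equals $s_k$, $1-s_k$ and $1$, respectively. This gives the RMS values.

Finally, $e(k)\equiv e(0)+k\delta \pmod 1$, so every period $P$ satisfies $P\delta\in\mathbb Z$. Conversely, let $P$ be a positive integer with $P\delta\in\mathbb Z$. In $\mathcal S_1$ we have $e(k)>-1/2$, hence $r_k\in[-\frac12,\frac12)$ and $e(k+1)\in[\delta-\frac12,\delta+\frac12)$. So $e$ is determined by its class modulo $1$, and has period $P$. The same holds for $x_k$, which is $\beta$ times the number of steps since $q$ last vanished, and therefore for $u$. The set $\mathcal S'_1$ reduces to this case on replacing $m$ by $m+1$ and changing signs. In $\mathcal S''_1$, the sequences $r$, $q$ and $x$ have period $2$ by~\eqref{eq:sum} and~\eqref{eq:noreset}.
\end{proof}

The theorem accounts for the numerical findings of~\cite{source}. For $\alpha=1.1$ and $\Delta=-0.3$ we have $N=5$, and the second invariant set reported there is $\mathcal S'_{-1}$. The sets of amplitude $2$ reported for $\Delta=\pm1/2$ are $\mathcal S''_{\pm1}$. The RMS values $0.100$, $0.316$ and $0.632$ measured for $\delta=0.01$, $0.1$ and $0.4$ agree with $\sqrt\delta$.

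\section{Worst-case performance}
\label{sec:opt}

In~\cite{source}, $\mathcal S_\sigma$ is shown to be the smallest invariant set for the controller~\eqref{eq:ctrl}. Here we compare that controller with all others. A \emph{causal controller} is any deterministic rule that selects $u(k)$ in~\eqref{eq:plant} from $k$ and $e(0),\dots,e(k)$. It may use the unquantized error, and it may be designed with knowledge of $m$ and $\delta$.

\begin{theorem}
\label{th:opt}
Let $m\in\mathbb Z$ and $0<\delta<1/2$. For every causal controller and every $e(0)$:
\begin{enumerate}
\item some disturbance with $|\Delta(k)|\le\delta$ gives $|e(k)|\ge\frac12+\delta$ infinitely often;
\item some disturbance with $0<\Delta(k)\le\delta$ gives $\mathrm{RMS}\ge\sqrt\delta$.
\end{enumerate}
The controller~\eqref{eq:ctrl} with any $5/4<\alpha<3/2$ attains both bounds from every initial state. That is, $|e(k)|\le\frac12+\delta$ eventually for all disturbances of the first class, and $\mathrm{RMS}\le\sqrt\delta$ for all disturbances of the second.
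\end{theorem}

\begin{proof}
Let $z_k=e(k)+v_k$ and $\varphi_k=e(0)+\sum_{j<k}\Delta(j)$. Then $e(k+1)=z_k+\Delta(k)$ and $z_k-\varphi_k\in\mathbb Z$. Since $z_k$ is determined before $\Delta(k)$ acts, we may construct the disturbance recursively.

For 1), bring $\varphi_k$ to a half-integer, which takes at most $\lceil1/\delta\rceil$ steps. Then $|z_k|\ge1/2$, and $\Delta(k)=\delta\operatorname{sign}(z_k)$ gives $|e(k+1)|\ge\frac12+\delta$. Repeat this indefinitely.

For 2), if $z_k<-1/2$, choose $\Delta(k)\in(0,\delta]$ so small that $(z_k,z_k+\Delta(k)]$ contains no half-integer. Then $q_{k+1}\ne0$. If $z_k\ge-1/2$, choose $\Delta(k)=\delta$. Whenever $(\varphi_k,\varphi_{k+1}]$ contains a half-integer, the step is of the second kind, and $(z_k,e(k+1)]$ contains a half-integer that is at least $1/2$. So again $q_{k+1}\ne0$.

Suppose that $W$ of the first $H$ steps are of the first kind. Then $(\varphi_0,\varphi_H]$ contains at least $\delta(H-W)-1$ half-integers, at most one for each step. Hence
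\[
\sum_{k=1}^Hq_k^2\ge W+\delta(H-W)-1\ge\delta H-1 .
\]

For $5/4<\alpha<3/2$, Theorem~\ref{th:global} applies with $I=[-\delta,\delta]$ and gives the bound on $|e(k)|$. If $0<\Delta(k)\le\delta$, then $q_{k+1}^2=s_k$ after the lock time, and \eqref{eq:sum} gives $\mathrm{RMS}\le\sqrt\delta$.
\end{proof}

These lower bounds use time-varying disturbances, and we do not claim them for constant ones. For constant disturbances, the unit amplitude is still the best that quantized feedback can guarantee.

\begin{proposition}
Fix a causal controller that uses only $k$ and $q_0,\dots,q_k$. There are at most countably many constant disturbances $d$ for which some trajectory has $q_k=0$ for all large $k$.
\end{proposition}

\begin{proof}
There are countably many integer sequences $(q_k)$ that are eventually zero, and each determines the input sequence. On a corresponding trajectory $e$ is bounded, so \eqref{eq:plant} gives $d=-\lim_{H\to\infty}H^{-1}\sum_{k<H}\rho(u(k))$. Each sequence is thus compatible with at most one $d$.
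\end{proof}

\section{Conclusions and future work}
\label{sec:concl}

The switched PI loop of~\cite{source} is equivalent to a scalar recursion driven by the carries of the accumulated disturbance. Under Assumption~\ref{ass}, this gives the exact range of gains for global convergence, a sharp estimate of the transient, and a complete list of steady states for constant disturbances and $1<\alpha<3/2$. The tuning $5/4<\alpha<3/2$, previously supported by computation, is thereby justified. It tolerates arbitrary variation of the disturbance within $\delta<1/2$ of an integer, and it is optimal in the sense of Theorem~\ref{th:opt}.

The reduction relies on the unit gain and the unit delay of the plant. It remains to be seen whether exact conditions of the same kind exist for longer delays or for plants of higher order.

\end{document}
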